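# A Sharp Threshold for Generalization of Scaled Deep ResNets in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled ResNets of infinite depth and width have been stated to learn a ResNet teacher at rate $O(1/\sqrt n)$ once the output scale is large enough. We show that their test error need not tend to zero. We construct teachers of finite $\chi^2$ divergence from initialization, indexed by the strength $T$ of the encoder. Their labels are noiseless and linearly separable with a margin. For the erf, GELU and sine activations we find an explicit threshold $T_c$. Below it, the trained ResNet eventually makes no test errors. Above it, there is a fixed data distribution on which the error stays bounded away from zero. For erf and GELU we compute the exact limiting error from a Green potential on an elliptic curve. With balanced classes it is $\frac12-\frac{\pi+o(1)}{4T}$ as $T\to\infty$. These results hold at every output scale covered by the existing convergence theorem. For the interpolating ResNet of least Kullback–Leibler (KL) divergence, we also locate the output scale at which failure begins, up to a constant factor in its logarithm.

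## 1 Introduction

A ResNet of infinite depth and width is an ordinary differential equation (ODE) driven by a distribution over parameters. This description has led to several global convergence theorems (Lu et al., 2020; Ding et al., 2022; Barboni et al., 2022). Less is known about the test error of the trained network.

Chen et al. (2024) study this problem for a *scaled* ResNet, with a factor $\alpha$ on the residual encoder and a factor $\beta$ on the output. Their convergence theorem (Theorem 4.7 there) says that gradient flow fits the data when $\beta$ is large. Their generalization theorem (Theorem 4.9 there) states a test error of $O(1/\sqrt n)$ for all $\beta\gtrsim\sqrt n$, whenever the labels come from a teacher of the same architecture. In the proof, the teacher enters through its $\chi^2$ divergence from initialization. They observe the rate $1/n$ in an experiment and suggest sharpening the bound. This leads us to ask:

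> *How far can a generalization guarantee for scaled ResNets go when the teacher has a nontrivial encoder?*

We answer this for an encoder that contracts one coordinate by $e^{-T}$ and renormalizes. Our contributions are as follows.

- **A sharp threshold.** The critical strength is $T_c=\frac12\log5$ for erf, $\frac12\log3$ for GELU and $0$ for sine. Below $T_c$ the test error is eventually zero. Above $T_c$ it need not tend to zero, so the generalization theorem fails as stated, even if its constant depends on the teacher.
- **The exact limiting error.** For erf and GELU, the error converges almost surely to half the mass of a sublevel set of a Green potential. This limit can be arbitrarily close to chance.
- **The critical output scale.** For erf and GELU, the interpolating ResNet of least KL divergence is consistent on our examples when $\log\beta=o(n)$. It has the same limiting error as gradient flow when $\log\beta\ge Cn$.

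The cause is a Runge phenomenon. Above the threshold, the two classes are joined by a path inside the complex domain on which the student is analytic. Changing sign along this path forces the student to oscillate between training points.

## 2 Related Work

### 2.1 Infinitely deep ResNets and ODEs

Marion (2023), Hanson and Raginsky (2024) and Huang et al. (2026) prove uniform generalization bounds for constrained classes of neural ODEs. Chaintron et al. (2026) analyze the convergence of ResNet training to its large-scale limit. These results do not determine the test error of an interpolating scaled ResNet.

### 2.2 Mean-field analysis with output scaling

The $\chi^2$ condition on the teacher comes from the two-layer analysis of Chen et al. (2020), where it places the target in the student's reproducing kernel Hilbert space (RKHS). Chizat et al. (2019) showed that a large output scale causes lazy training. Proposition 4.2 below is a quantitative form of their principle for the present model.

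### 2.3 Kernel interpolation

The inconsistency theorems of Rakhlin and Zhai (2019), Beaglehole et al. (2023), Haas et al. (2023) and Karhadkar et al. (2026) use label noise. So does the Gaussian kernel analysis of Medvedev et al. (2024), which also assumes a universality ansatz. Muthukumar et al. (2021) obtain classification failures with distributions that change with $n$. For separated classes and ReLU networks, Hu et al. (2022) prove that interpolation has zero test error with high probability.

The Runge phenomenon and its potential theory are classical (Runge, 1901; Walsh, 1935). Platte and Driscoll (2005), Platte (2011) and Yarotsky (2013) study convergence and divergence for analytic radial kernels. Wein and Wojtowytsch (2026) consider overparametrized polynomials. We use the same potential-theoretic viewpoint. We know of no published result that computes the limiting classification error of such an interpolant on noiseless separated classes, or that realizes the failure with a ResNet teacher.

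## 3 From the Continuous ResNet to the Example

### 3.1 Problem setting

Fix $d\ge3$ and regard $\mathbb S^2\subset\mathbb R^3$ as a subset of $\mathbb R^d$. The inputs $x_1,x_2,\dots$ are i.i.d. from a law $\mu$ on $\mathbb S^2$, with labels $y_i=y(x_i)\in\{\pm1\}$. The training loss and test error are
$$\widehat L(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad L_{0-1}(f)=\mu\{yf<0\}.$$

### 3.2 The scaled ResNet and its training

Write $\theta=(u,w,b)$, $\omega=(a,w,b)$ and $h(z,\omega)=a\,\sigma(w^\top z+b)$. The network is
$$\partial_sZ_\nu(x,s)=\alpha\int u\,\sigma(w^\top Z_\nu(x,s)+b)\,d\nu^s(\theta),\qquad Z_\nu(x,0)=x,$$
$$f_{\tau,\nu}(x)=\beta\int h(Z_\nu(x,1),\omega)\,d\tau(\omega).$$
The initial laws $\tau_0$ and $\nu_0^s$ are standard Gaussian, and $\mathrm{KL}(\nu\|\nu_0)=\int_0^1\mathrm{KL}(\nu^s\|\nu_0^s)\,ds$.

The main text of Chen et al. (2024) concerns gradient flow, while their generalization proof concerns a KL minimizer. We treat both.

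- $f^{\rm GF}_n$ is the limit of the Wasserstein gradient flow of $\widehat L$ in $(\tau,\nu)$, started at $(\tau_0,\nu_0)$.
- $f^{\rm KL}_n$ is any network with $\widehat L=0$ whose value of $\mathrm{KL}(\tau\|\tau_0)+\mathrm{KL}(\nu\|\nu_0)$ is within $\beta^{-3}$ of the infimum over such networks.

### 3.3 Assumptions and data

**Assumption 3.1.** The scale $\alpha>0$ is fixed. The activation is one of the following, with the associated constants.

| $\sigma$ | erf | GELU | sine |
|---|---|---|---|
| $\rho$ | $3/2$ | $2$ | $\infty$ |
| $T_c=\operatorname{arcoth}\rho$ | $\frac12\log5$ | $\frac12\log3$ | $0$ |

All three satisfy the activation assumption of Chen et al. (2024).

**Lemma 3.2 (The teacher).** *For every $T>0$ there are $\tau_y,\nu_y$ such that, for $z\in\mathbb S^2$,*
$$y(z):=\int h(Z_{\nu_y}(z,1),\omega)\,d\tau_y=\frac{\sqrt2\,z_1}{\sqrt{z_1^2+z_2^2+e^{-2T}z_3^2}}.$$
*They satisfy $\chi^2(\tau_y\|\tau_0)\le C$ and $\chi^2(\nu_y^s\|\nu_0^s)\le e^{CT^2/\alpha^2}-1$, where $C$ depends only on $\sigma$.*

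The classes are the two ovals $\Gamma_\pm=\{z\in\mathbb S^2:y(z)=\pm1\}$. The plane $z_1=0$ separates them with a positive margin. Put $\Gamma=\Gamma_+\cup\Gamma_-$.

Take the Jacobi functions of modulus $k$, where $k^2=\tanh T$, with quarter periods $K,K'$. Define
$$\gamma(\zeta)=\tfrac1{\sqrt2}\big(\operatorname{dn}\zeta,\ \operatorname{cn}\zeta,\ \sqrt{1+k^2}\operatorname{sn}\zeta\big),\qquad \zeta=\xi+i\eta\in\mathbb T:=\mathbb C/(4K\mathbb Z+4iK'\mathbb Z).$$
The map $\gamma$ has a set $P$ of four poles. It identifies the circle $\eta=0$ with $\Gamma_+$ and the circle $\eta=2K'$ with $\Gamma_-$.

**Assumption 3.3.** For fixed $T>0$ and $p\in(0,1)$, the law $\mu$ gives mass $1-p$ to $\Gamma_+$ and $p$ to $\Gamma_-$, and is uniform in $\xi$ on each.

**Remark.** The sample points are almost surely distinct, so every sample satisfies the condition $\langle x_i,x_j\rangle\le C_{\max}<1$ of Chen et al. (2024). In fixed dimension, $C_{\max}$ must depend on the sample, since a fixed value would bound the number of distinct points.

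## 4 Main Results

We first reduce both networks to kernel interpolants. We then compute the test error and locate the thresholds in $T$ and $\beta$. The proofs are in Appendix C.

### 4.1 Gram Matrix and Kernel Interpolation

For unit vectors $x,x'$, define
$$\kappa_{\rm GF}(x^\top x')=\mathbb E_{\tau_0}\langle\nabla_\omega h(x,\omega),\nabla_\omega h(x',\omega)\rangle,\qquad \kappa_{\rm KL}(x^\top x')=\mathbb E_{\tau_0}h(x,\omega)h(x',\omega).$$
Let $\lambda_{\rm GF}\ge\lambda_{\rm KL}$ be the least eigenvalues of their Gram matrices. Let $\hat f^{\rm GF}_n$ and $\hat f^{\rm KL}_n$ be the corresponding interpolants of least RKHS norm.

**Lemma 4.1.** *Both kernels have the form $\kappa(v)=\sum_jc_jv^j$, with all $c_j>0$ and*
$$c_j^{1/j}\to1/\rho\quad(\rho<\infty),\qquad c_j=e^{O(j)}j^{-j}\quad(\rho=\infty).\tag{1}$$
*Almost surely, for large $n$, we have $\lambda_{\rm GF}\le e^{-cn}$. If $\rho<\infty$, we also have $\lambda_{\rm KL}\ge e^{-Cn}$.*

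**Proposition 4.2.** *There is $C=C(\sigma,d,\alpha)$ such that the following hold for any distinct sample points.*

1. *If $N=n/\lambda_{\rm GF}$ and $\beta\ge CN^{7/4}$, gradient flow converges to zero loss, and $\sup_{\mathbb S^2}|f^{\rm GF}_n-\hat f^{\rm GF}_n|\le CN^{7/4}/\beta$.*
2. *If $N=n/\lambda_{\rm KL}$ and $\beta\ge CN^2$, then $\sup_{\mathbb S^2}|f^{\rm KL}_n-\hat f^{\rm KL}_n|\le CN/\sqrt\beta$.*

**Definition 4.3.** A sequence $\beta_n$ is *admissible* for $f_n^{\rm GF}$ if eventually $\beta_n\ge c(n/\lambda_{\rm GF})^2$ for some fixed $c>0$. It is admissible for $f_n^{\rm KL}$ if eventually $\beta_n\ge(n/\lambda_{\rm KL})^3$.

At admissible scales both errors in Proposition 4.2 tend to zero, because $N\ge n/\kappa(1)$.

**Remark.** The convergence theorem of Chen et al. (2024) requires $\beta\gtrsim n/(\Lambda r_{\max})$, where $\Lambda\le\lambda_{\rm GF}$ and $r_{\max}\lesssim\Lambda/n$. Every scale it allows is therefore admissible for $f_n^{\rm GF}$.

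### 4.2 Limit of the Test Error

Set $\Omega_\varrho=\{\zeta\in\mathbb T:\|\gamma(\zeta)\|^2<\varrho\}$, using the Hermitian norm. Functions in the RKHS extend holomorphically to $\Omega_\rho$.

**Lemma 4.4.** *If $1<\varrho<\coth T$, the ovals lie in different components of $\Omega_\varrho$. If $\varrho>\coth T$, the segment $\xi=K$ joins them inside $\Omega_\varrho$.*

Let $T>T_c$, and let $D$ be the component of $\Omega_\rho$ containing $\Gamma$. Define the Green potential $U$ by
$$\begin{cases}-\Delta U=2\pi\mu\ \text{ in }D,\quad U=0\text{ outside }D,&\rho<\infty,\\[2pt] -\Delta U=2\pi\mu-\frac\pi2\sum_{q\in P}\delta_q\ \text{ on }\mathbb T,&\rho=\infty.\end{cases}$$
The additive constant in the second case does not matter. Put
$$m=\sup_{\mathcal C}\min_{\mathcal C}U,\qquad \mathcal E(T,p)=\tfrac12\,\mu\{U<m\},$$
where $\mathcal C$ ranges over paths in $D$ from $\Gamma_+$ to $\Gamma_-$.

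**Theorem 4.5 (Limiting error).** *Let $T>T_c$, and let $f_n$ be $f_n^{\rm GF}$ or $f_n^{\rm KL}$ at admissible scales. Almost surely,*
$$\lim_{n\to\infty}L_{0-1}(f_n)=\mathcal E(T,p)\quad\text{for erf and GELU},$$
*and $\liminf_nL_{0-1}(f_n)\ge\mathcal E(T,p)$ for sine.*

**Theorem 4.6 (Sharp threshold).** *Let $f_n$ be either network at admissible scales.*

1. *If $T<T_c$, then for every $p$, almost surely $L_{0-1}(f_n)=0$ for all large $n$.*
2. *If $T>T_c$, then $\mathcal E(T,p)>0$ for all sufficiently small $p>0$.*
3. *As $T\to\infty$,*
$$\mathcal E(T,\tfrac12)=\frac12-\frac{\pi+o(1)}{4T}.$$

**Remark.** The teacher and the data law are fixed as $n\to\infty$, and $\mathcal E$ does not depend on $\alpha$. By Lemma 3.2, a large $\alpha$ gives error near $\frac12$ with a teacher encoder arbitrarily close to initialization in $\chi^2$. The proofs also apply to the interpolant of any kernel satisfying (1) with $\rho>1$, including the Gaussian kernel of any fixed bandwidth.

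**Remark.** The step of Chen et al. (2024) that fails is their Lemma C.13. It evaluates the network at the mixture $(1-\beta^{-1})(\tau_0,\nu_0)+\beta^{-1}(\tau_y,\nu_y)$ as if the output were affine in the pair. The output is affine only in $\tau$, for fixed $\nu$.

### 4.3 KL Divergence and the Output Scale

For the KL minimizer, an upper bound on $\beta$ restores generalization on these examples.

**Theorem 4.7 (Critical scale).** *For every $T$ and $p$ there is $C$ such that, almost surely, for all large $n$ and all $\beta\ge2$,*
$$L_{0-1}(f^{\rm KL}_n)\le C\min\Big\{\sqrt{\frac{\log\beta}{n}},\ \frac{\log\beta\,\log n}{n}\Big\}.$$
*For erf and GELU, if $T>T_c$ and $\log\beta_n\ge Cn$, then $L_{0-1}(f_n^{\rm KL})\to\mathcal E(T,p)$ almost surely.*

**Remark.** Polynomial $\beta$ gives the rate $O(\log^2n/n)$. When $\mathcal E>0$, the consistency condition $\log\beta=o(n)$ cannot be relaxed to $\log\beta=O(n)$ for erf or GELU.

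## 5 Conclusion

A teacher of finite $\chi^2$ divergence does not guarantee that a scaled ResNet generalizes. On our examples the guarantee breaks at an explicit encoder strength, and the error can approach chance. We do not treat tanh or sigmoid, the case $T=T_c$, or gradient flow at polynomial output scales. For sine we prove only the lower bound on the limiting error.

## References

- Barboni, Peyré, Vialard (2022). On global convergence of ResNets: from finite to infinite width using linear parameterization. NeurIPS.
- Beaglehole, Belkin, Pandit (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. arXiv:2205.13525.
- Berndtsson, Ortega-Cerdà (1995). On interpolation and sampling in Hilbert spaces of analytic functions. J. Reine Angew. Math. 464.
- Chaintron, Chizat, Maass (2026). ResNets of all shapes and sizes. arXiv:2603.18168.
- Y. Chen, Liu, Lu, Chrysos, Cevher (2024). Generalization of scaled deep ResNets in the mean-field regime. ICLR. arXiv:2403.09889.
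- Z. Chen, Cao, Gu, Zhang (2020). A generalized neural tangent kernel analysis for two-layer neural networks. NeurIPS.
- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. NeurIPS.
- Demailly (2012). *Analytic Methods in Algebraic Geometry.*
- Ding, Chen, Li, Wright (2022). Overparameterization of deep ResNet: zero loss and mean-field analysis. JMLR.
- Haas, Holzmüller, von Luxburg, Steinwart (2023). Mind the spikes. arXiv:2305.14077.
- Hanson, Raginsky (2024). Rademacher complexity of neural ODEs via Chen–Fliess series. arXiv:2401.16655.
- Hörmander (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed.
- Hörmander (1994). *Notions of Convexity.*
- Hu, Wang, Wang, Li (2022). Understanding square loss in training overparametrized neural network classifiers. arXiv:2112.03657.
- Huang, Sun, Wu (2026). On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921.
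- Karhadkar, Sietsema, Needell, Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
- Lu, Ma, Lu, Lu, Ying (2020). A mean field analysis of deep ResNet and beyond. ICML.
- Marion (2023). Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648.
- Medvedev, Vardi, Srebro (2024). Overfitting behaviour of Gaussian kernel ridgeless regression. arXiv:2409.03891.
- Muthukumar, Narang, Subramanian, Belkin, Hsu, Sahai (2021). Classification vs regression in overparameterized regimes. JMLR.
- Platte (2011). How fast do radial basis function interpolants of analytic functions converge? IMA J. Numer. Anal. 31.
- Platte, Driscoll (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. SIAM J. Numer. Anal. 43.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT.
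- Runge (1901). Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten. Z. Math. Phys. 46.
- Sonoda, Murata (2017). Neural network with unbounded activation functions is universal approximator. Appl. Comput. Harmon. Anal. 43.
- Walsh (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain.*
- Wein, Wojtowytsch (2026). The double descent and Runge phenomena in overparametrized polynomial interpolation. arXiv:2609.37657.
- Whittaker, Watson (1927). *A Course of Modern Analysis*, 4th ed.
- Yarotsky (2013). Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. arXiv:1205.5961.

## A Overview of Appendix

Appendix B states the classical results we use and proves four auxiliary lemmas. Appendices C.1 and C.2 construct the teacher and reduce the networks to kernels. Appendices C.3–C.5 prove Theorem 4.5, and C.6 and C.7 prove Theorems 4.6 and 4.7. Constants $c,C$ may change between lines and never depend on $n$ or $\beta$.

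## B Useful Estimations

### B.1 Classical Results

**(F1) Hörmander's estimate** (in this form, Demailly, 2012, Chapter 5). Let $Y$ be a proper open subset of $\mathbb T$, which is therefore Stein. Let $\varphi$ be subharmonic on $Y$ with $\Delta\varphi\ge c>0$. If $\int_Y|\phi|^2e^{-\varphi}<\infty$, there is $v$ with $\partial_{\bar\zeta}v=\phi$ and $\int_Y|v|^2e^{-\varphi}\le C\int_Y|\phi|^2e^{-\varphi}$. Here $C$ depends only on $c$.

**(F2) Extension.** Let $X$ be a closed complex submanifold of an open ball $B\subset\mathbb C^3$, and let $L\subset B$ be compact. There is $C$ such that every bounded holomorphic $F$ on $X$ has a holomorphic extension to $B$ that is bounded on $L$ by $C\sup_X|F|$. This follows from Cartan's Theorem B (Hörmander, 1990, Chapter 7) and the open mapping theorem.

**(F3) Subharmonic limits** (Hörmander, 1994, Section 3.2). Consider a sequence of subharmonic functions on a connected domain, locally uniformly bounded above. Either it tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $w$. If $w_n\to w$ in $L^1_{\rm loc}$, then $\limsup_n\sup_L(w_n+\phi)\le\sup_L(w+\phi)$ for compact $L$ and continuous $\phi$.

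**(F4) Donsker–Varadhan.** We have $\mathbb E_\tau\phi\le\mathrm{KL}(\tau\|\tau_0)+\log\mathbb E_{\tau_0}e^\phi$.

**(F5) Jacobi functions** (see Whittaker and Watson, 1927, Chapter 22). Each coordinate of $\gamma$ has simple poles at $P=\{\pm iK',2K\pm iK'\}$. The map $[1:\gamma]$ is the standard degree-four embedding of $\mathbb T$ in $\mathbb{CP}^3$, with affine part
$$X=\{2z_1^2=1-(1-e^{-2T})z_3^2,\quad 2z_2^2=1-(1+e^{-2T})z_3^2\}.$$
The function $\operatorname{sn}^2$ is even, real on the real axis, and has periods $2K$ and $2iK'$. It takes values in $[1,k^{-2}]$ on $\xi=K$, and in $[k^{-2},\infty]$ on $\eta=\pm K'$. As $T\to\infty$, we have $K=T+O(1)$ and $K'\to\pi/2$, and $\operatorname{sn}\to\tanh$ locally uniformly in the spherical metric.

### B.2 Estimation of the RKHS Norm and the Potential

Let $\kappa$ satisfy (1), and let $\mathcal H$ be its RKHS on $\mathbb S^2$. It consists of the series $f(z)=\sum_j\langle B_j,z^{\otimes j}\rangle$, and $\|f\|_{\mathcal H}^2$ is the least value of $\sum_j\|B_j\|^2/c_j$. For the minimizing series, $z\in\mathbb C^3$ and $J\ge0$, Cauchy–Schwarz gives
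$$\Big|\sum_{j\ge J}\langle B_j,z^{\otimes j}\rangle\Big|^2\le\|f\|_{\mathcal H}^2\sum_{j\ge J}c_j\|z\|^{2j}.\tag{2}$$
In particular, $f\circ\gamma$ is holomorphic on $\Omega_\rho$.

**Lemma B.1.** *Let $\rho<\varrho<\infty$. For every bounded holomorphic $F$ on $\Omega_\varrho$ there is $f\in\mathcal H$ with $f=\operatorname{Re}F$ on $\Gamma$ and $\|f\|_{\mathcal H}\le C_\varrho\sup|F|$.*

*Proof.* Fix $\varrho'\in(\rho,\varrho)$. By (F2), $F\circ\gamma^{-1}$ has an extension bounded by $M=C\sup|F|$ on $\|z\|^2\le\varrho'$. Write its homogeneous parts as $F_j(z)=\langle B_j,z^{\otimes j}\rangle$, with $B_j$ symmetric. Averaging over the unit sphere of $\mathbb C^3$ gives
$$\|B_j\|^2=\tbinom{j+2}2\,\mathbb E|F_j|^2\le\tbinom{j+2}2M^2(\varrho')^{-j}.$$
Now use (1) and take real parts. ∎

*Proof of Lemma 4.4.* With $S=\operatorname{sn}^2\zeta$,
$$2\|\gamma\|^2=|1-k^2S|+|1-S|+(1+k^2)|S|.\tag{3}$$
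On $\xi=K$ this gives $\|\gamma\|^2=S\le k^{-2}=\coth T$. On $\eta=\pm K'$ it gives $\|\gamma\|^2=(1+k^2)S-1\ge k^{-2}$. These two circles separate the ovals. ∎

For finite $\varrho$, let $g_\varrho\ge0$ be the Green function of $\Omega_\varrho$, normalized by $-\Delta g_\varrho(\cdot,x)=2\pi\delta_x$. Let $g_{\mathbb T}$ be the Green function of the flat torus, with singularity $-\log|\zeta|$, and put
$$g_\infty(\zeta,x)=g_{\mathbb T}(\zeta-x)-\tfrac14\sum_{q\in P}g_{\mathbb T}(\zeta-q).$$
Write $U_\varrho=\int g_\varrho(\cdot,x)\,d\mu(x)$, so that $U=U_\rho$.

**Lemma B.2.** *Let $T>T_c$ and $p\in[0,1)$.*

1. *If $\rho<\infty$, then $U$ is continuous on $\mathbb T$, and $U_\varrho\le U+C(\varrho-\rho)$ for $\rho\le\varrho\le\rho+1$.*
2. *On each oval, $U$ is real-analytic and nonconstant. In particular, $\mu\{U=m\}=0$.*

*Proof.* (1) The function $\varrho-\|\gamma\|^2$ is positive and superharmonic on $\Omega_\varrho$, and is at least $\rho-1$ on $\Gamma$. Also $U_\varrho\le U_{\rho+1}\le C$ on $\Gamma$. The maximum principle on smooth exhausting domains gives $U_\varrho\le C(\varrho-\|\gamma\|^2)$. Hence $U$ vanishes continuously at $\partial\Omega_\rho$. Apply the maximum principle again to $U_\varrho-U$, which is harmonic on $\Omega_\rho$.

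(2) Conjugation preserves $D$ and $\mu$. So near $\Gamma_+$, the function $U+c|\eta|$ is harmonic and even in $\eta$, for a suitable $c\ge0$. The same holds near $\Gamma_-$ with $\eta-2K'$ in place of $\eta$. This proves analyticity.

Suppose $U$ is constant on an oval. Uniqueness for the Cauchy problem makes $U$ affine in $\eta$ on each side of it. Let $W$ be the component of $D\cap\{0<\eta<2K'\}$ containing the segment $\xi=K$. It borders both ovals, so $U$ is affine in $\eta$ on $W$ and is at least $\min_\Gamma U$ there. Since $W$ omits the poles, its closure meets $\partial D$. At such a point $U$ tends to $0$ if $\rho<\infty$, and to $-\infty$ otherwise. Both limits are below $\min_\Gamma U$, a contradiction. ∎

### B.3 Estimation of the Spacings and the ODE

Cut each oval at a point and lay the two end to end, measuring length by $\mu$. The sample becomes uniform on $[0,1]$, with spacings $S_0,\dots,S_n$.

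**Lemma B.3.** *Almost surely, the empirical measure converges weakly to $\mu$, and the following hold.*

1. *For large $n$, $\sum_iS_i^2\le3/n$ and $\max_iS_i\le4\log n/n$.*
2. *For each $\ell$, group consecutive spacings into blocks of $2\ell$. Then*
$$\limsup_n\sum_{\text{blocks }B}\Big|\sum_{i\in B}(-1)^iS_i\Big|\le(2\ell)^{-1/2}.$$

*Proof.* Weak convergence is the Glivenko–Cantelli theorem. The spacings have the law of $E_i/\sum_jE_j$, with $E_i$ i.i.d. standard exponential. We have $\mathbb EE_i^2=2$ and $\mathbb E|\sum_{i=1}^{2\ell}(-1)^iE_i|\le\sqrt{2\ell}$. By fourth moments, each relevant average deviates from its mean by a fixed amount with probability $O(n^{-2})$. Also $\Pr(\max_iS_i>4\log n/n)\le(n+1)n^{-4}$. Apply Borel–Cantelli. ∎

**Lemma B.4.** *If $\mathrm{KL}(\nu\|\nu_0)\le r\le r_0$, then $Z_\nu(\cdot,1)-\mathrm{id}$ has $C^1$ norm at most $C\sqrt r$ on the unit ball, where $C=C(\sigma,d,\alpha,r_0)$.*

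*Proof.* Under $\nu_0^s$, the entries of $u\sigma(w^\top z+b)/(1+\|z\|)$ and $uw^\top\sigma'(w^\top z+b)$ are centered and subexponential, uniformly in $z$. By (F4), their means under $\nu^s$ are $O(\sqrt{r_s}+r_s)$, where $r_s=\mathrm{KL}(\nu^s\|\nu_0^s)$. This integrates over $s$ to $O(\sqrt r)$. Apply Grönwall's inequality to $Z_\nu$ and its Jacobian. ∎

## C Main Results

### C.1 The Teacher and the Kernels

*Proof of Lemma 3.2.* Let $w'$ consist of the first three coordinates of $w$. Let $Y$ be a spherical harmonic of degree $\ell$, let $P_\ell$ be the Legendre polynomial, and put
$$I_\ell(r,b)=\tfrac12\int_{-1}^1\sigma(rv+b)P_\ell(v)\,dv.$$
By Rodrigues' formula, $I_\ell$ is a nonzero multiple of $r^\ell\int_{-1}^1\sigma^{(\ell)}(rv+b)(1-v^2)^\ell dv$. It is therefore not identically zero. For $\psi=Y(w'/\|w'\|)\operatorname{sign}I_\ell(\|w'\|,b)$, the Funk–Hecke formula gives
$$\mathbb E[\psi\,\sigma(w^\top z+b)]=Y(z)\,\mathbb E|I_\ell(\|w'\|,b)|,\qquad z\in\mathbb S^2.$$
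So every polynomial on $\mathbb S^2$ is represented by a bounded $\psi(w,b)$.

Let $\psi_0$ represent $\sqrt2z_1$, and let the vector $\psi_1$ represent $-z_3(e_3-z_3z)$. Under the Gaussian law, let $\tau_y$ be the law of $(a+\psi_0,w,b)$ and let $\nu_y^s$ be the law of $(u+T\psi_1/\alpha,w,b)$.

The encoder field is Lipschitz and equals $-Tz_3(e_3-z_3z)$ on $\mathbb S^2$. Its trajectory from $z$ is the normalization of $(z_1,z_2,e^{-Ts}z_3)$, which gives the formula for $y$. The two divergences are $\mathbb Ee^{\psi_0^2}-1$ and $\mathbb Ee^{T^2\|\psi_1\|^2/\alpha^2}-1$. ∎

*Proof of Lemma 4.1.* The preactivations have variance $2$ and covariance $1+v$, where $v=x^\top x'$. For standard normal $g$, put $\bar\sigma(x)=\mathbb E\sigma(x+\sqrt2g)$ and $b_j=\bar\sigma^{(j)}(0)^2/j!$. The Hermite expansion gives
$$\kappa_{\rm KL}(v)=\sum_jb_j(1+v)^j,\qquad\kappa_{\rm GF}(v)=\sum_j(j+1)b_j(1+v)^j.$$
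Let $\phi_s$ be the $N(0,s)$ density. For erf, $\bar\sigma'=2\phi_{5/2}$. For GELU, $\bar\sigma''=\phi_3-\phi_3''$. Since $\phi_s^{(2i)}(0)=(-1)^i(2i-1)!!\,s^{-i}\phi_s(0)$, we get $b_j=(\rho+1)^{-j+o(j)}$ along one parity, and $b_j=0$ for large $j$ of the other.

Both kernels are thus holomorphic for $|v|<\rho$, which bounds $c_l$ above. For the lower bound, use $c_l\ge b_j\binom jl$ with $j=l(\rho+1)/\rho+O(1)$ of the right parity, and apply Stirling's formula.

For sine, $\kappa_{\rm KL}=e^{-2}\sinh(1+v)$ and $\kappa_{\rm GF}=\kappa_{\rm KL}+e^{-2}(1+v)\cosh(1+v)$. This proves (1).

Polynomials of degree at most $J\ge1$ restrict to a space of dimension at most $4J$ on $\Gamma$. If $4J<n$, it follows that $\lambda_{\rm GF}\le n\sum_{j>J}c_j$. This gives the upper bound.

The polynomial $\ell_i(z)=\prod_{j\ne i}(1-z^\top x_j)/(1-x_i^\top x_j)$ equals $1$ at $x_i$ and $0$ at the other sample points. The trace of the inverse Gram matrix, and hence $\lambda_{\rm KL}^{-1}$, is at most $\sum_i\|\ell_i\|_{\mathcal H}^2$. For $\rho<\infty$, each numerator has norm at most $C^n$. Also $\sup_{x\in\Gamma}\int(1-x^\top x')^{-1/4}d\mu(x')<\infty$. By Markov's inequality and Borel–Cantelli, all the denominators eventually exceed $e^{-Cn}$. ∎

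### C.2 Gradient Flow and the KL Minimizer

*Proof of Proposition 4.2(1).* Write $\lambda=\lambda_{\rm GF}$, $r_i=f_t(x_i)-y_i$ and $R^2=\frac1n\sum_ir_i^2$, so that $R(0)=1$. The particles follow
$$\dot\omega=-\frac\beta n\sum_ir_i\nabla_\omega h(Z(x_i,1),\omega),\qquad \dot\theta^s=-\frac{\alpha\beta}n\sum_ir_i\nabla_\theta\big[\mathbf p(x_i,s)^\top u\,\sigma(w^\top Z(x_i,s)+b)\big].$$
Here $\mathbf p$ solves the linear adjoint ODE with $\mathbf p(x,1)=\mathbb E_{\tau_t}\nabla_zh(Z(x,1),\omega)$.

For bounded drivers $(r,Z,\mathbf p)$, these fields and their particle derivatives grow at most linearly. So for $t\le1$, a particle started at $\omega_0$ depends on the drivers with Lipschitz constant $C'te^{C'\|\omega_0\|}$, and likewise for $\theta_0$. The constant $C'$ may depend on $\beta$. This bound has all Gaussian moments. Picard iteration therefore gives a unique solution for as long as the drivers stay bounded.

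In $L^2(\tau_0)$, put $\Delta_t=\omega_t-\omega_0$ and $\Phi_t(x)=\nabla_\omega h(Z_t(x,1),\omega_t)$. Let $\mathbf G_t$ be the Gram matrix of the $\Phi_t(x_i)$. We work up to the first time that $\lambda_{\min}(\mathbf G_t)=\lambda/4$, or that a second moment of $\tau_t$ or $\nu_t^s$ has grown by $1$. Until then, Grönwall's inequality gives $\|Z\|\le C$ and $\|\mathbf p(x,s)\|\le C\|\mathbf p(x,1)\|$ for unit $x$.

**Step 1: decay of the loss.** The energy identity gives
$$-R\dot R\ge\|\dot\Delta_t\|^2=\frac{\beta^2}{n^2}r^\top\mathbf G_tr\ge\frac{\beta^2}{4N}R^2.$$
Hence $\beta\int R\,dt\le4\varepsilon$, where $\varepsilon=N/\beta$. Also $\|\dot\Delta_t\|\le-2\sqrt N\dot R/\beta$, so $\|\Delta_t\|\le2\sqrt N/\beta$.

**Step 2: displacement.** Let $W=1+\|\omega_0\|$. Grönwall's inequality gives $|\Delta_t|\le C\varepsilon W$ pointwise. Since $\mathbb E_{\tau_0}\nabla_zh(z,\cdot)=0$ for every $z$, we get $\|\mathbf p\|\le C\varepsilon$. Then $\|\theta_t^s-\theta_0\|\le C\varepsilon^2(1+\|\theta_0\|)$, and so $\|Z_t(x,1)-x\|\le C\varepsilon^2$. Hölder's inequality gives
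$$\|W\Delta_t\|^2\le C\varepsilon^{1/2}\,\mathbb E\big[W^{5/2}|\Delta_t|^{3/2}\big]\le C\varepsilon^{1/2}\|\Delta_t\|^{3/2}\le C\delta^2,\qquad\delta:=N^{5/8}/\beta.$$
The assumption on $\beta$ gives $\varepsilon^2\le C\delta$. Along the relevant segments, $\|\nabla_\omega^2h\|\le CW$ and $\|\nabla_z\nabla_\omega h\|\le CW^2$. Therefore $\|\Phi_t(x)-\Phi_0(x)\|\le C\delta$, and
$$\lambda_{\min}(\mathbf G_t)^{1/2}\ge\sqrt\lambda\,(1-C\sqrt N\delta).$$
If $\beta/N^{7/4}$ is large enough, neither stopping condition is reached. The particle speeds are integrable, so the flow converges, with $R\to0$.

**Step 3: the limit.** Taylor's formula and $\mathbb E_{\tau_0}h(z,\cdot)=0$ give
$$f_n^{\rm GF}(x)=\langle\Phi_0(x),\beta\Delta_\infty\rangle+O(\beta\delta^2).$$
Write $\beta\Delta_\infty=\psi+\psi^\perp$, where $\psi$ is the projection onto the span of the $\Phi_0(x_i)$. Integrating the particle equation gives $\|\psi^\perp\|\le C\beta\varepsilon\delta=CN^{13/8}/\beta$. At the sample points, $\langle\Phi_0(x_i),\psi\rangle=y_i+O(\beta\delta^2)$. So $\psi$ is within $C\sqrt N\beta\delta^2=CN^{7/4}/\beta$ of the vector representing $\hat f_n^{\rm GF}$. ∎

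*Proof of Proposition 4.2(2).* Write $\sigma_x=\sigma(w^\top x+b)$, $\hat f^{\rm KL}_n(x)=\sum_iv_i\kappa_{\rm KL}(x^\top x_i)$ and $\psi=\sum_iv_i\sigma_{x_i}$. Then $\|\psi\|^2=\sum_iv_iy_i\le N$ and $\|v\|_1\le N$.

Keeping $\nu_0$ and shifting $a$ by $\psi/\beta$ realizes $\hat f_n^{\rm KL}$ with divergence $\|\psi\|^2/(2\beta^2)$. The pair defining $f_n^{\rm KL}$ therefore satisfies
$$\beta^2\big(\mathrm{KL}(\tau\|\tau_0)+\mathrm{KL}(\nu\|\nu_0)\big)\le\tfrac12\|\psi\|^2+1/\beta.$$
For $|s|\le1$, put $\phi=\sum_iv_i\sigma_{Z_\nu(x_i,1)}+s\,\sigma_{Z_\nu(x,1)}$. Lemma B.4 gives $\|\phi-\psi-s\sigma_x\|\le CN^{3/2}/\beta$. Also $|\phi|\le CN(1+\|w\|+|b|)$. Applying (F4) to $a\phi/\beta$ yields
$$\begin{aligned}\|\psi\|^2+sf_n^{\rm KL}(x)&\le\beta^2\mathrm{KL}(\tau\|\tau_0)+\beta^2\log\mathbb Ee^{\phi^2/(2\beta^2)}\\&\le\tfrac12\|\psi\|^2+1/\beta+\tfrac12\|\phi\|^2+CN^4/\beta^2\\&\le\|\psi\|^2+s\hat f_n^{\rm KL}(x)+Cs^2+CN^2/\beta.\end{aligned}$$
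Take $s=\pm N/\sqrt\beta$. ∎

### C.3 Norm of the Interpolant

In C.3–C.5, let $T>T_c$ and fix a sample sequence satisfying Lemma B.3. Let $\hat f_n$ be the least-norm interpolant for a kernel satisfying (1). Put $F_n=\hat f_n\circ\gamma$, and call the points $\zeta_i=\gamma^{-1}(x_i)$ *nodes*.

**Lemma C.1.** *If $\rho<\infty$, then $\|\hat f_n\|_{\mathcal H}\le e^{n(m+o(1))}$. If $\rho=\infty$, then $\|\hat f_n\|_{\mathcal H}^2\le e^{Cn}n^{n/4}$.*

*Proof.* We build a competing interpolant by the $\bar\partial$ method with singular weights, as in Berndtsson and Ortega-Cerdà (1995).

Fix $\epsilon>0$. Take thin open strips around the ovals on which $U$ varies by less than $\epsilon/2$ along vertical segments. Let $O$ be the union of these strips with $\{U>m+\epsilon\}$.

The ovals lie in different components of $O$. Otherwise, a path between the strips, completed by two vertical segments, would join the ovals with $\min U>m$. We can therefore choose $\chi\in C_c^\infty(O)$ that equals $\pm1$ near $\Gamma_\pm$ and is locally constant near $\{U\ge m+2\epsilon\}$. The support of $\partial_{\bar\zeta}\chi$ is then a compact subset of $\{U<m+2\epsilon\}\setminus\Gamma$.

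If $\rho<\infty$, use Lemma B.2 to choose $\varrho>\rho$ with $U_\varrho\le U+\epsilon$. Otherwise put $\varrho=\infty$. On $\Omega_\varrho$, define
$$\varphi=-2\sum_ig_\varrho(\cdot,\zeta_i)+\log(1+\|\gamma\|^2).$$
The first term is subharmonic. The Laplacian of the second is bounded below by a positive constant, because $[1:\gamma]$ embeds the compact torus.

On the support of $\partial_{\bar\zeta}\chi$, the average $\frac1n\sum_ig_\varrho(\cdot,\zeta_i)$ converges uniformly to $U_\varrho$. For large $n$, (F1) thus gives $v$ with
$$\partial_{\bar\zeta}v=\partial_{\bar\zeta}\chi,\qquad\int_{\Omega_\varrho}|v|^2e^{-\varphi}\le Ce^{2n(m+4\epsilon)}.$$
Near a node, $v$ is holomorphic and $e^{-\varphi}\asymp|\zeta-\zeta_i|^{-2}$, so $v(\zeta_i)=0$. Hence $F=\chi-v$ is holomorphic and interpolates the labels.

**Case $\rho<\infty$.** Here $m>0$ and $e^{-\varphi}\ge1/(1+\varrho)$. The mean value inequality gives $|F|\le Ce^{n(m+4\epsilon)}$ on $\Omega_{(\rho+\varrho)/2}$. Apply Lemma B.1 and let $\epsilon\to0$.

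**Case $\rho=\infty$.** Here $g_\infty\ge-\frac18\log(1+\|\gamma\|^2)-C$, so
$$\int|F|^2(1+\|\gamma\|^2)^{-n/4-1}\le e^{Cn}.$$
Use the mean value inequality on discs of radius comparable to the distance to $P$. It gives $|F|\le e^{Cn}(1+\|\gamma\|)^{n/4+2}$.

The coordinate $z_3$ is the quotient map of $X$ by the sign changes of $z_1$ and $z_2$. Splitting $F$ by parity gives
$$F=\sum_{i,j\in\{0,1\}}z_1^iz_2^jq_{ij}(z_3),$$
with each $q_{ij}$ entire. By Cauchy's estimates, $q_{ij}$ is a polynomial of degree at most $n/4+2$ with coefficients at most $e^{Cn}$. Take real parts and use (1). ∎

### C.4 Growth of the Derivative

Call an open arc between consecutive nodes of an oval a *gap*. For large $n$ there are exactly $n$ gaps.

**Lemma C.2.** *Every subsequence has a further subsequence, and numbers $m_n$ with $\liminf m_n\ge m$, along which*
$$w_n:=\tfrac1n\log|F_n'|-m_n\longrightarrow-U\quad\text{in }L^1_{\rm loc}(D).$$
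*If $\rho<\infty$, one can take $m_n=m$.*

*Proof.* We begin with two properties of any subharmonic limit $w$ of the $w_n$, for any choice of $m_n$.

First, $F_n$ is real on $\Gamma$ and takes equal values at the two ends of a gap. By Rolle's theorem, $F_n'$ vanishes in every gap. These zeros interlace the nodes, so $\Delta w\ge2\pi\mu$. Since $U$ is continuous on $D$,
$$w+U\ \text{is subharmonic on }D.\tag{4}$$

Second, let $\mathcal C$ be a path joining the ovals, and let $L\subset D$ be a compact neighborhood of it. For large $n$, two nodes with opposite labels are joined in $L$ by a curve of bounded length. Hence
$$\sup_L|F_n'|\ge c_L>0.\tag{5}$$
By (F3), $\liminf m_n\ge-\sup_Lw$. Shrinking $L$ and using upper semicontinuity gives
$$\liminf m_n\ge-\max_{\mathcal C}w.\tag{6}$$

**Case $\rho<\infty$.** Take $m_n=m$. Lemma C.1, (2) and Cauchy's estimates give $w_n\le o(1)$ locally uniformly. By (5) and (F3), a subsequence converges to some $w\le0$. Since $U$ vanishes on $\partial D$, (4) and the maximum principle give $w+U\le0$.

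Suppose $w+U\not\equiv0$. Then it is strictly negative, so $w+U\le-\epsilon_0<0$ on the compact set $\{U\ge m/2\}$. Choose $\mathcal C$ with $\min_{\mathcal C}U>\max(m/2,m-\epsilon_0)$. Then $-\max_{\mathcal C}w>m$, which contradicts (6).

**Case $\rho=\infty$.** Let $L=\{U\ge-C_0\}$, with $C_0$ so large that the interior of $L$ contains $\Gamma$ and a path joining the ovals. Take $m_n=\frac1n\log\sup_L|F_n'|$.

Fix $\epsilon>0$. Truncate the series of $\hat f_n$ at degree $J=\lceil(1+\epsilon)n/4\rceil$, and let $Q_n$ be the truncation composed with $\gamma$. By Lemma C.1 and (2), $|F_n-Q_n|^2\le e^{Cn}n^{-\epsilon n/4}$ on each compact subset of $D$. Hence $F_n'-Q_n'\to0$ locally uniformly.

Near $q\in P$ we have $U=\frac14\log|\zeta-q|+O(1)$, and $Q_n'$ has a pole of order at most $J+1$. So $\log|Q_n'|+4(J+1)U$ extends subharmonically to $\mathbb T\setminus L$. The maximum principle and (5) give, locally uniformly,
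$$w_n\le(1+\epsilon)\max(0,-U-C_0)+o(1).$$
Since $\sup_Lw_n=0$, a subsequence converges to some $w$. As $\epsilon$ is arbitrary, $w+U$ is bounded above. By (4), it extends subharmonically to the compact torus, so it is constant.

Add this constant to $m_n$. Then $w=-U$, and (6) gives $\liminf m_n\ge m$. ∎

### C.5 The Test Error

*Proof of Theorem 4.5.* It suffices to work along a subsequence given by Lemma C.2.

**Step 1: the error alternates in sign.** The normalized zero measures $\Delta w_n/(2\pi)$ converge vaguely to $\mu$. So $F_n'$ has at most $n+o(n)$ zeros on $\Gamma$, counted with multiplicity. Rolle's theorem already places one in each gap.

Call a gap *regular* if its closure contains exactly one zero of $F_n'$. All but $o(n)$ gaps are regular. In a regular gap, $F_n-y$ has no interior zero, and its zeros at the endpoints are simple. Hence $s_n=\operatorname{sign}(y(F_n-y))$ takes opposite values on adjacent regular gaps.

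Fix $\ell$ and an arc $I\subset\Gamma$. Discard the blocks of Lemma B.3 that meet an irregular gap, a cut point or an endpoint of $I$. They contain $o(n)$ spacings, so their total mass is $o(1)$ by Cauchy–Schwarz. On each remaining block, the integral of $s_n$ is an alternating sum of spacings. Thus $\limsup|\int_Is_n\,d\mu|\le(2\ell)^{-1/2}$.

Let $\ell\to\infty$, and approximate Borel sets by finite unions of arcs. Since $s_n=\pm1$ outside a finite set, we obtain
$$\mu\big(A\cap\{yF_n<1\}\big)\to\tfrac12\mu(A)\quad\text{for every Borel }A\subset\Gamma.\tag{7}$$

**Step 2: $w_n\to-U$ in $L^1(\mu)$.** Take $\vartheta\in C_c^\infty(D)$ equal to $1$ near $\Gamma$. Then $\Delta(\vartheta U)=\phi-2\pi\mu$ for some $\phi\in C_c^\infty(D)$. By mollification,
$$2\pi\int w_n\,d\mu=\int w_n\phi-\int\vartheta U\,d(\Delta w_n).$$
The same identity holds for $-U$. Since $\vartheta U$ is continuous, $\int(w_n+U)\,d\mu\to0$. By (F3), $w_n+U\le o(1)$ uniformly on $\Gamma$. These two facts give the claim.

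**Step 3: the interpolant is large where $U<m$.** Let $A=\Gamma\cap\{U<m-2\epsilon\}$. By Step 2, $|F_n'|\ge e^{\epsilon n}$ on $A$ outside a set of mass $o(1)$.

The ovals split into $O(n)$ arcs on which $F_n$ is monotone. On each arc, the set $\{|F_n|\le2,\ |F_n'|\ge e^{\epsilon n}\}$ has length at most $4e^{-\epsilon n}$. So $|F_n|>2$ on $A$ outside a set of mass $o(1)$. Combining this with (7) and letting $\epsilon\to0$ gives
$$\liminf_n\mu\{yF_n<-2\}\ge\mathcal E(T,p).\tag{8}$$

**Step 4: the interpolant converges where $U>m$.** Let $\rho<\infty$, so that $m_n=m$. By (F3), $F_n'\to0$ uniformly on compact subsets of $\{U>m\}$. The nodes become dense, so $F_n\to y$ on $\Gamma\cap\{U>m\}$. Apply (7) to $\Gamma\cap\{U\le m\}$ and use Lemma B.2(2). This gives
$$\limsup_n\mu\{yF_n<\tfrac12\}\le\mathcal E(T,p).\tag{9}$$

By Proposition 4.2, eventually $|f_n-\hat f_n|\le\frac14$ on $\Gamma$. The theorem follows from (8) and (9). ∎

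### C.6 The Threshold

*Proof of Theorem 4.6(1).* Choose $\varrho\in(\rho,\coth T)$. By Lemma 4.4, the labels extend to a bounded, locally constant function on $\Omega_\varrho$. Lemma B.1 gives an element of $\mathcal H$ that equals $y$ on $\Gamma$. Hence $\|\hat f_n\|_{\mathcal H}\le C$.

By (2), the $F_n$ are uniformly Lipschitz on $\Gamma$. The nodes become dense, so $F_n\to y$ uniformly there. Apply Proposition 4.2. ∎

*Proof of Theorem 4.6(2).* Let $U^0$ be the potential for $p=0$. By Lemma B.2, there is $b$ with $\min_{\Gamma_-}U^0<b<\max_{\Gamma_-}U^0$.

Take a component of $\{U^0>b\}$ that meets $\Gamma_-$. It is relatively compact in $D$. It must meet $\Gamma_+$, since otherwise $U^0$ would be harmonic on it with boundary value $b$. So some path joining the ovals has $\min U^0>b$.

As $p\to0$, $U\to U^0$ locally uniformly in $D$. For small $p$ we therefore have $m>b$, while $U<b$ on an arc of $\Gamma_-$. ∎

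*Proof of Theorem 4.6(3).* Here $p=\frac12$, and the implied constants do not depend on $T$. Put
$$A=\frac{\pi}{16KK'},\qquad\tilde\xi=\operatorname{dist}(\xi,K+2K\mathbb Z),\qquad\tilde\eta=\operatorname{dist}(\eta,K'+2K'\mathbb Z),$$
$$V=A(\tilde\eta^2-\tilde\xi^2)+\frac14\sum_{j\in\mathbb Z}\log\big|1+e^{-\pi(|\xi-2jK|+i\eta)/K'}\big|.$$
The Laplacian of the first term is $-2\pi\mu$, plus length measure with density $\pi/(4K')$ on the lines $\xi\in2K\mathbb Z$. The Laplacian of the second is $\frac\pi2\sum_{q\in P}\delta_q$, minus the same line measure. So $U-V$ is harmonic on $D$, and it is constant if $\rho=\infty$.

Suppose $\rho<\infty$. By (3) and (F5), $\|\gamma\|^2$ tends to $|1-\tanh^2\zeta|+|\tanh\zeta|^2$ as $T\to\infty$. This limit tends to $1$ as $|\xi|\to\infty$. So there is a fixed $L_0$ such that, for large $T$, $\|\gamma\|^2<\rho$ on the circles $\tilde\xi=K-L_0$. By the maximum principle, both cylinders $\tilde\xi\le K-L_0$ lie in $D$. The same convergence keeps $\partial D$ at a fixed positive distance from $P$.

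Hence $V=-AK^2+O(1)$ on $\partial D$, and so $U-V=AK^2+O(1)$ throughout $D$. By (3), $U-V$ is $2K$-periodic and even about $\xi=K$. Expand it in a Fourier series in $\eta$ on a cylinder. The zero mode is affine and even, hence a constant $c_T$. The other modes total $O(e^{-K/4})$ for $\tilde\xi\le K/2$.

For every $\rho$ we have thus shown
$$U=c_T+A(\tilde\eta^2-\tilde\xi^2)+O(e^{-K/4})\qquad\text{for }\tilde\xi\le K/2.$$
Elsewhere in $D$ we have $U\le c_T-AK^2/4+O(1)$, and $AK^2\to\infty$.

The segment $\xi=K$ gives $m\ge c_T-O(e^{-K/4})$. Every path joining the ovals meets $\tilde\eta=0$, which gives $m\le c_T+O(e^{-K/4})$.

On $\Gamma$ we have $\tilde\eta=K'$. So $U>m$ when $\tilde\xi<K'-o(1)$, and $U<m$ when $\tilde\xi>K'+o(1)$. Under $\mu$, the variable $\tilde\xi$ is uniform on $[0,K]$. Therefore
$$\mathcal E(T,\tfrac12)=\frac12\Big(1-\frac{K'+o(1)}K\Big)=\frac12-\frac{\pi+o(1)}{4T}.\qquad∎$$

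### C.7 The Output Scale

*Proof of Theorem 4.7.* The second claim follows from Theorem 4.5, since Lemma 4.1 makes $\beta_n\ge e^{Cn}$ admissible. We prove the first.

**Step 1: the least divergence is $O(1/\beta)$.** Take a real $\chi\in C_c^\infty(\mathbb R^d)$ that equals $y$ on $\Gamma$. We use the ridgelet representation (Sonoda and Murata, 2017). Since $\sigma$ is not a polynomial, there is $\vartheta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\sigma\hat\vartheta=(2\pi)^{-d}$. The function
$$\psi(w,b)=\int\vartheta(v)|v|^d\,\hat\chi(vw)\,e^{-ivb}\,dv$$
is Schwartz. Fourier inversion gives $\int\psi(w,t-w^\top x)\,dw=(2\pi)^d\chi(x)\hat\vartheta(t)$. Hence
$$\int\operatorname{Re}\psi(w,b)\,\sigma(w^\top x+b)\,dw\,db=\chi(x).$$
Define $\tau_1$ by drawing $(w,b)$ from the density $\pi_1\propto(1+\|w\|^2+b^2)^{-d-2}$, and then $a\sim N(\operatorname{Re}\psi/\pi_1,1)$. Then $\mathrm{KL}(\tau_1\|\tau_0)<\infty$.

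With the encoder $\nu_0$, the mixture $(1-\beta^{-1})\tau_0+\beta^{-1}\tau_1$ realizes $\chi$. By convexity of KL, the pair $(\tau,\nu)$ defining $f_n^{\rm KL}$ has total divergence at most $C/\beta$.

**Step 2: decomposition of the network.** Let $q=d\tau/d\tau_0$ and $\Psi(q)=q\log q-q+1$, so that $\mathbb E_{\tau_0}\Psi(q)\le C/\beta$. The output layer is $g_1+g_2$, where
$$g_1(z)=\beta\,\mathbb E_{\tau_0}\big[(q-1)\mathbf 1_{q\le2}\,h(z,\omega)\big],\qquad g_2(z)=\beta\,\mathbb E_{\tau_0}\big[(q-1)\mathbf 1_{q>2}\,h(z,\omega)\big].$$
On $[0,2]$ we have $(q-1)^2\le C\Psi(q)$. So the RKHS norm of $g_1$ for $\kappa_{\rm KL}$, and its first two derivatives on $\mathbb R^d$, are $O(\sqrt\beta)$.

For $q>2$ we have $q\le C\Psi(q)$. Young's inequality gives
$$\tfrac14q\,|a|\|w\|\le q\log\beta+\Psi(q)+\beta^{-1}e^{|a|\|w\|/4}.$$
Hence $g_2$ is $O(\log\beta)$-Lipschitz.

With $Z=Z_\nu(\cdot,1)$, write
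$$f_n^{\rm KL}=g_1+(g_1\circ Z-g_1)+g_2\circ Z.$$
By Lemma B.4, the middle term is $O(1)$-Lipschitz and the last is $O(\log\beta)$-Lipschitz. By (2) and Cauchy's estimates, truncating the series of $g_1$ at degree $C\log\beta$ leaves an $O(1)$-Lipschitz remainder on $\Gamma$.

Thus $f_n^{\rm KL}=Q+R$ on $\Gamma$, where $Q$ is a polynomial of degree $O(\log\beta)$ and $R$ is $O(\log\beta)$-Lipschitz.

**Step 3: few gaps contain errors.** The elliptic function $(Q\circ\gamma)'$ either vanishes identically or has $O(\log\beta)$ zeros. Cut $\Gamma$ into $O(\log\beta)$ arcs on which $Q$ is monotone and $R$ varies by at most $\frac12$.

Suppose $x$ lies between two nodes $x',x''$ of one arc. Then $Q(x)$ lies between $y-R(x')$ and $y-R(x'')$, so $|f_n^{\rm KL}(x)-y(x)|\le\frac12$.

All errors therefore lie in the $O(\log\beta)$ gaps that contain an endpoint of an arc. By Lemma B.3(1), their total mass is $O(\log\beta\log n/n)$. By the same lemma and Cauchy–Schwarz, it is also $O(\sqrt{\log\beta/n})$. ∎
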